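\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}

\title{Softening Reserves without Harm:\\ Optimal Guarantees for Monotone Reserve Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
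\maketitle

\begin{abstract}
In the threshold reserve model of \citet{Evren}, a policymaker softens a reserve by lowering its eligibility threshold. We ask whether this can be done without costing any patient her vaccine. No mechanism that always allocates the maximum number of vaccines can promise this. Call a possibly random mechanism \emph{monotone} if no patient's probability of being served falls when a reserve is softened, a vaccine is added, or another patient leaves. We determine the worst-case guarantees of monotone mechanisms over all markets, with any number of categories. Such a mechanism can secure, in expectation, a fraction $\alpha$ of the maximum resource allocation and a fraction $\lambda$ of the maximum number of beneficiary assignments if and only if
\[
\alpha\le 1-\sup_{0<w\le 1}\frac{w^{\lambda}+(1-w)e^{\lambda}}{e\,(2-w)}.
\]
The bound runs from $1-1/e$ to $1/2$. It is attained by a mechanism that respects priorities and is non-wasteful and path independent, and it is approached by polynomial-time deferred acceptance mechanisms. Deterministic monotone mechanisms attain it up to an additive loss of one assignment per category.
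\end{abstract}

\section{Introduction}\label{intro}

Rationing rules are often relaxed after they are announced. A vaccine set aside for the elderly is approved for younger adults, or seats reserved for one group of students are opened to others in case they stay empty. Such a change is usually regarded as harmless. The newly eligible join the end of the line, and all earlier claims keep their rank. Whether it really is harmless depends on the mechanism that turns the rules into an allocation.

The threshold reserve model of \citet{Evren} makes this question precise. Each category has its own priority ordering, which a beneficiary threshold and an eligibility threshold divide into three tiers. A reserve is hard when the two thresholds are adjacent, and it becomes softer as the eligibility threshold moves down. Each category can be softened separately. Evren shows that one cannot always maximize both the number of vaccines allocated and the number of beneficiary assignments. His Iterative Max-in-Max Assignment Mechanism (IMMAM) maximizes the first and, subject to that, the second. He proves two comparative statics for it: nobody is hurt by an additional vaccine, and nobody is hurt by the departure of another patient.

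We study a third comparative static, with respect to the eligibility thresholds. A mechanism is \emph{threshold monotone} if softening a reserve hurts nobody, and \emph{monotone} if it satisfies all three comparative statics. Under a monotone mechanism, no patient has a reason to oppose a wider approval of a vaccine or the opening of a reserve. Sections~\ref{model} and~\ref{axioms} give the definitions, allowing for lotteries.

In Section~\ref{impossibility}, a three-patient example shows that IMMAM is not threshold monotone, and that no mechanism maximizing resource allocation is. The question is then how much of Evren's two objectives a monotone mechanism can retain. We prove that if it always delivers a fraction $\lambda$ of the maximum number of beneficiary assignments, then it cannot guarantee more than the fraction
\begin{equation}\label{eq:A}
A(\lambda)=1-\sup_{0<w\le 1}\frac{w^{\lambda}+(1-w)e^{\lambda}}{e\,(2-w)}
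\end{equation}
of the maximum resource allocation. Here $e$ is the base of the natural logarithm, and guarantees are in expectation and over all markets, with no bound on the number of categories. The result holds even for mechanisms that disregard priorities.

In Section~\ref{mechanism}, we show that this bound is exact for every $\lambda\in[0,1]$. Our mechanism, \emph{Protected-Share Deferred Acceptance (PSDA)}, divides each patient's claim and each vaccine into $N$ parts. A fraction $\lambda$ of the parts on each side is first steered toward beneficiary assignments, and the remaining demand is spread evenly over the vaccines. PSDA is monotone, path independent and non-wasteful, and every matching it draws respects priorities. When $\lambda$ is a multiple of $1/N$, it comes within $1/N$ of $A(\lambda)$. A limit of these mechanisms attains $A(\lambda)$.

The result has two practical consequences. First, a moderate guarantee for beneficiaries is almost free: raising $\lambda$ from $0$ to $1/2$ lowers the best resource guarantee only from $0.632$ to $0.623$. Second, little randomization is needed. At most one patient per category is uncertain whether she will be served, which lets a deterministic monotone mechanism achieve both guarantees up to an additive loss equal to the number of categories.

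Section~\ref{literature} discusses earlier work and the ideas we take from it, and Section~\ref{conclusion} concludes. The proofs are in Appendix~\ref{proofs}.

\section{The Threshold Reserve Model with Lotteries}\label{model}

We use the model and terminology of \citet{Evren}. A \textbf{market} $M=(\PP,\C,r,\pi)$ has finite sets of \textbf{patients} $\PP$ and \textbf{categories} $\C$. Category $c$ has a \textbf{reserve} of $r_c\ge1$ vaccines, and $q=\sum_c r_c$. It also has a strict \textbf{priority ordering} $\pi_c$ of $\PP\cup\{\beta,\eta\}$, in which the \textbf{beneficiary threshold} $\beta$ precedes the \textbf{eligibility threshold} $\eta$. The patients above $\beta$ form the set $\B_c$ of \textbf{beneficiaries}, and those above $\eta$ form the set $\E_c$ of \textbf{eligible} patients. Patients care only about receiving a vaccine.

A \textbf{matching} is a map $\mu:\PP\to\C\cup\{\varnothing\}$ with $\mu^{-1}(c)\subseteq\E_c$ and $|\mu^{-1}(c)|\le r_c$ for every $c$. Compliance with eligibility is thus part of the definition. We write $|\mu|$ for the number of patients served and $b(\mu)=\sum_c|\mu^{-1}(c)\cap\B_c|$ for the number of \textbf{beneficiary assignments}. The two benchmarks are
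\[
R(M)=\max_\mu|\mu|\qquad\text{and}\qquad B(M)=\max_\mu b(\mu).
\]

A \textbf{mechanism} assigns a lottery over matchings to every market, so all our mechanisms have universal domain. It is \textbf{deterministic} if each lottery consists of a single matching. We write $x_{pc}(M)$ for the probability that $p$ is assigned to $c$, and $s_p(M)=\sum_c x_{pc}(M)$ for the probability that $p$ is served.

Conversely, let $x\ge0$ vanish on ineligible pairs and satisfy $\sum_c x_{pc}\le1$ for all $p$ and $\sum_p x_{pc}\le r_c$ for all $c$. By the Birkhoff--von Neumann theorem, some lottery over matchings has these probabilities, and one can be found in polynomial time \citep[see][]{BCKM}. We may therefore specify a mechanism through $x$.

\section{Axioms and Desiderata}\label{axioms}

\subsection{Axioms}

We begin with two standard requirements on the outcome in a given market.

\begin{definition}
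A matching $\mu$ \textbf{respects priorities} if $\mu(p)=c$ and $\mu(p')=\varnothing$ imply $p\,\pi_c\,p'$. It is \textbf{non-wasteful} if $\mu(p')=\varnothing$ and $p'\in\E_c$ imply $|\mu^{-1}(c)|=r_c$. A mechanism has either property if every matching it draws with positive probability does.
\end{definition}

The next axioms compare markets. A market $M'$ is a \textbf{softening} of $M$ if it is obtained by moving $\eta$ down in some of the priority orderings and changing nothing else.

\begin{definition}
A mechanism is \textbf{threshold monotone} if $s_p(M')\ge s_p(M)$ for every patient $p$ of $M'$ whenever $M'$ is a softening of $M$. It is \textbf{resource monotone} if the same holds whenever $M'$ is obtained by increasing reserves, and \textbf{population monotone} if it holds whenever $M'$ is obtained by deleting patients. It is \textbf{monotone} if it has all three properties.
\end{definition}

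A softening gives the designer more options and demotes nobody, which is why we ask that it hurt nobody. We impose no such condition on the beneficiary threshold, since the purpose of moving that threshold is to favor some patients over others.

\begin{definition}
A mechanism is \textbf{consistent} if deleting a patient $p'$ with $s_{p'}(M)=0$ leaves every other $s_p$ unchanged. It is \textbf{path independent} if it is consistent and population monotone.
\end{definition}

For a deterministic mechanism, this is equivalent to the usual identity $C(X\cup Y)=C(C(X)\cup C(Y))$, where $C(X)$ is the set served when the patients in $X$ participate \citep{AM}.

\subsection{Desiderata}

We measure how closely a mechanism approaches each of the two maxima.

\begin{definition}
A mechanism \textbf{guarantees $(\alpha,\lambda)$ with slack $g$}, where $g:\mathbb N\to[0,\infty)$, if in every market $M$ its random matching $\mu$ satisfies
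\[
\Ex\,|\mu|\ge\alpha R(M)-g(|\C|)\qquad\text{and}\qquad \Ex\,b(\mu)\ge\lambda B(M)-g(|\C|).
\]
It \textbf{guarantees $(\alpha,\lambda)$} if it does so with slack zero.
\end{definition}

Slack is negligible when the numbers of patients and vaccines grow with the categories held fixed. In this language, \citet{Evren} shows that no mechanism guarantees $(1,1)$, and that IMMAM guarantees $(1,0)$ while being path independent and resource monotone.

\section{Impossibility Results}\label{impossibility}

Softening can already do harm in a market with two categories.

\begin{example}\label{ex}
Let $M$ have three patients and two categories, with $r_{c_1}=r_{c_2}=1$ and
\[
\pi_{c_1}:\ p_0,\ \beta,\ p_1,\ \eta,\ p_2\qquad\text{and}\qquad
\pi_{c_2}:\ p_0,\ \beta,\ p_2,\ \eta,\ p_1 .
\]
Obtain $M_1$ by making $c_2$ a hard reserve, and $M_2$ by making $c_1$ a hard reserve. Then $M$ is a softening of both. In $M_i$, only $p_0$ and $p_i$ can be served, and they can be served together. Under a threshold monotone mechanism, the expected numbers of patients served in $M_1$ and $M_2$ therefore add up to at most
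\[
2s_{p_0}(M)+s_{p_1}(M)+s_{p_2}(M)\le 1+q=3,
\]
whereas $R(M_1)+R(M_2)=4$. If the mechanism is deterministic, it serves at most one patient in one of these two markets.

For instance, IMMAM with $c_1$ first in its precedence list serves $\{p_0,p_1\}$ in $M_1$ and $\{p_0,p_2\}$ in $M$. Patient $p_1$ loses her vaccine through the softening of a category for which she is not even eligible. \qed
\end{example}

The example proves the following.

\begin{proposition}\label{prop:imp}
No threshold monotone mechanism always allocates the maximum number of vaccines. No deterministic threshold monotone mechanism guarantees $(\alpha,0)$ with $\alpha>1/2$.
\end{proposition}

In each of the three markets, one matching attains both $R$ and $B$. This obstruction is therefore different from Evren's. Our first main result measures their combined effect.

\begin{theorem}\label{thm:upper}
Let $\alpha,\lambda\in[0,1]$. If a monotone mechanism guarantees $(\alpha,\lambda)$ with some slack, then $\alpha\le A(\lambda)$. For $\lambda=0$, where $A(0)=1-1/e$, threshold monotonicity alone suffices.
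\end{theorem}
\begin{proof}
See Appendix~\ref{proof:upper}.
\end{proof}

The proof places the categories at the leaves of a tree, so that nearby categories share long initial segments of their priority orderings. Patients near the root are also the beneficiaries of further categories, which form smaller satellite trees. We then raise eligibility thresholds at random and shrink the reserves of the satellites that are cut off. By monotonicity, the outcome in the original market caps the outcome in every market produced this way.

The terms of \eqref{eq:A} can be read from this construction. Relative to the supply of the main tree, the satellites that survive have supply $1-w$, so a total of $2-w$ could be allocated. At best, the mechanism loses $w^\lambda/e$ in the main tree and a fraction $e^{\lambda-1}$ in the satellites.

\section{The Protected-Share Deferred Acceptance Mechanism}\label{mechanism}

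The mechanism has integer parameters $N\ge1$ and $0\le k\le N$. Fix a precedence list of categories and number the vaccines within each category. Order the vaccines by category and then by number.

Each patient is divided into $N$ numbered \textbf{shares}, of which the first $k$ are \textbf{protected}. Each vaccine $v$ is divided into $N$ \textbf{pieces} $(v,1),\dots,(v,N)$. We call $j$ the \textbf{date} of the piece $(v,j)$, and we call the piece \textbf{early} if $j\le k$.

A \textbf{contract} consists of a share, a piece and a \textbf{level}. Let $L=|\C|$. A share of patient $p$ and a piece from category $c$ have the following contracts:
\begin{itemize}
\item an \textbf{ordinary} contract, of level $0$, if $p\in\E_c$;
\item a \textbf{protected} contract of each level $1,\dots,L$, if $p\in\B_c$, the share is protected and the piece is early;
\item a \textbf{last-resort} contract, of level $L+1$, if $p\in\B_c$.
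\end{itemize}
A share ranks its contracts by level, from best to worst, in the order
\[
1,\ 2,\ \dots,\ L,\ 0,\ L+1 .
\]
Within a level it prefers earlier dates, and it breaks ties by the order of vaccines. A piece prefers contracts of higher level. Within a level it follows the priority ordering of its category, and it breaks ties between shares of one patient by their numbers.

\medskip
\begin{algorithm}[H]
\caption{Protected-Share Deferred Acceptance, PSDA$(k,N)$}
\KwIn{a market $M$}
\KwOut{a random matching $\mu$}
\While{some share holds no contract and has a contract it has not proposed}{
The share proposes its best contract among those it has not proposed\;
The piece in that contract holds it if the piece is vacant; otherwise the piece holds the better of its two contracts and rejects the other\;
}
$x_{pc}\gets \frac1N\cdot\#\{\text{shares of $p$ held by pieces from $c$}\}$ for all $p$ and $c$\;
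\KwRet a matching drawn from a lottery with probabilities $x$\;
\end{algorithm}
\medskip

Each contract is proposed at most once, so the running time is polynomial in $|\PP|$, $q$ and $N$.

Each kind of contract has its own purpose. Ordinary contracts are taken in order of date, which spreads demand evenly over the vaccines. Protected contracts act as an ascending auction that routes beneficiaries to the right categories. Limiting them to $k$ parts on \emph{both} sides keeps this auction from disturbing the even spread too much. Last-resort contracts ensure that a beneficiary who is not fully served is never passed over for a protected share of lower priority.

The contracts created by a softening are ordinary, and every piece ranks them last. This is the source of threshold monotonicity.

\begin{theorem}\label{thm:axioms}
For all $k$ and $N$, PSDA$(k,N)$ respects priorities and is non-wasteful, monotone and path independent. In every market, at most $|\C|$ patients have $0<s_p<1$.
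\end{theorem}
\begin{proof}
See Appendix~\ref{proof:axioms}.
\end{proof}

\begin{theorem}\label{thm:guarantee}
If $k<N$, then PSDA$(k,N)$ guarantees $\bigl(A(k/N)-1/N,\ k/N\bigr)$. If $k=N$, it guarantees $(1/2,1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:guarantee}.
\end{proof}

The mechanism PSDA$(1,1)$ is deterministic, and by Proposition~\ref{prop:imp} its resource guarantee of $1/2$ is the best possible for a deterministic threshold monotone mechanism without slack. Within that class, always maximizing beneficiary assignments costs nothing in the worst case. This is an argument for putting beneficiary assignments first, whereas IMMAM puts them second.

\subsection{The Exact Trade-off}

Letting $N$ grow closes the gap between Theorems~\ref{thm:upper} and~\ref{thm:guarantee}. The resulting characterization is the same for random mechanisms without slack and for deterministic mechanisms with slack.

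\begin{theorem}\label{thm:main}
For $\alpha,\lambda\in[0,1]$, the following are equivalent.
\begin{enumerate}
\item $\alpha\le A(\lambda)$.
\item Some monotone, path independent, non-wasteful mechanism that respects priorities guarantees $(\alpha,\lambda)$.
\item Some deterministic monotone mechanism that respects priorities guarantees $(\alpha,\lambda)$ with slack $g(|\C|)=|\C|$.
\item Some monotone mechanism guarantees $(\alpha,\lambda)$ with some slack.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

Once monotonicity is required, adding respect for priorities, non-wastefulness and path independence thus costs a random mechanism nothing. We do not claim the last two properties for the deterministic mechanism in statement~3.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\hline
Beneficiary guarantee $\lambda$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $1$\\
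\hline
Optimum without threshold monotonicity & $1$ & $0.875$ & $0.750$ & $0.625$ & $0.550$ & $0.5$\\
Monotone optimum $A(\lambda)$ & $0.632$ & $0.631$ & $0.623$ & $0.592$ & $0.546$ & $0.5$\\
Line between the monotone endpoints & $0.632$ & $0.599$ & $0.566$ & $0.533$ & $0.513$ & $0.5$\\
\hline
\end{tabular}
\caption{Resource guarantees $\alpha$, rounded to three decimals.}\label{table}
\end{table}

Table~\ref{table} compares $A$ with two benchmarks. The last row is the guarantee one obtains by tossing a coin between optimal mechanisms for $\lambda=0$ and $\lambda=1$. The first row is $1-\lambda/2$. No mechanism exceeds it, by inequality \eqref{eq:evren} in the appendix. It is attained by running PSDA$(1,1)$ with probability $\lambda$ and IMMAM otherwise, which is population and resource monotone. The difference between the first two rows is therefore the price of threshold monotonicity. It is substantial for small $\lambda$ and below half a percentage point at $\lambda=0.9$.

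\section{Related Literature}\label{literature}

\subsection{Reserve Systems}

The closest paper is \citet{Evren}, from which we take the model, the two objectives and two of the three monotonicity properties. It builds on \citet{HYY}, \citet{SY} and \citet{PSUY}. \citet{GJK} describe the frontier between the two objectives within a given market, show that moving along it changes the number of matches by at most a factor of two, and show that beneficiary-share requirements conflict with path independence. Our curve concerns guarantees across markets, which monotonicity ties together.

\citet{AB} and \citet{BEK} study maximum-size matchings that respect category-specific priorities. \citet{DIY} do so in school choice, and use the configuration of market $M$ in Example~\ref{ex} to illustrate that such matchings need not be unique. By Proposition~\ref{prop:imp}, no maximum-size rule is threshold monotone in our model.

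The welfare effects of relaxing constraints have been studied for soft bounds by \citet{EHYY} and for more flexible capacity transfers by \citet{AT}. \citet{Kojima} shows that affirmative action can hurt the group it is meant to help. To our knowledge, the cost of requiring that softening be harmless has not been studied before.

\subsection{Matching Algorithms}

PSDA combines several known ideas. It runs the deferred acceptance algorithm of \citet{GS}, and Lemma~\ref{lem:compare} adapts the comparative statics of \citet{GSo} for extended preference lists. The use of levels to enlarge a stable matching comes from \citet{Kiraly} and \citet{Kavitha}. Ordinary contracts discretize the eating algorithm of \citet{BM01}; a simultaneous processing of reserve categories was proposed by \citet{Delacretaz}.

The constant $1-1/e$ at $\lambda=0$ is familiar from online matching \citep{KVV} and from house allocation. There, \citet{BM15} prove this size guarantee for the eating algorithm and its optimality among envy-free mechanisms, and \citet{KMRZ} study it for truthful mechanisms. Its attainability at our endpoint is in essence their result. Our randomly cut tree contains the triangular instance of \citet{KVV}. The branching is needed because our mechanisms see the whole market, including the rankings below the eligibility thresholds.

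The proof of Theorem~\ref{thm:guarantee} uses primal-dual gain sharing \citep{DJK}. Pushing a fixed fraction along a favored matching before balancing the rest is the idea of the Push-and-Waterfill algorithm of \citet{CJS} for online matching with advice, whose benchmark and trade-off curve differ from ours. In our problem the favored matching is not given, it changes with the population and the reserves, and pushing along it can violate priorities. The auction levels and the last-resort contracts deal with these difficulties.

\section{Conclusion}\label{conclusion}

A mechanism that always allocates as many vaccines as possible must sometimes take a vaccine from a patient when a reserve is softened. We determined the guarantees that remain available when such harm is ruled out, along with harm from added vaccines and departing patients. They are exactly the pairs $(\alpha,\lambda)$ with $\alpha\le A(\lambda)$, and a family of deferred acceptance mechanisms approaches every point of this curve.

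Two questions remain open. The markets behind Theorem~\ref{thm:upper} have many categories, and we have not determined the best guarantees for a fixed number of categories. Also, our random mechanisms are monotone in each patient's probability of being served. We do not know whether the whole curve can be attained without slack by drawing a deterministic monotone mechanism at random before the market is seen.

\appendix

\section{Omitted Proofs}\label{proofs}

\subsection{A Parametrization of the Curve}

Both the upper bound and the analysis of PSDA use the following description of $A$.

\begin{lemma}\label{lem:curve}
For $\lambda\in[0,1)$ there is $\sigma\in[0,\lambda]$ such that
\begin{equation}\label{eq:delta}
1-A(\lambda)=e^{\lambda-1}-\lambda e^{\sigma-1}=\lambda e^{\sigma-1}+(1-\lambda)e^{-1-\lambda\sigma/(1-\lambda)},
\end{equation}
and the supremum in \eqref{eq:A} is attained at $w_0=e^{-\sigma/(1-\lambda)}$. The function $A$ is continuous on $[0,1)$, with $A(0)=1-1/e$. Moreover, $A(1)=1/2$.
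\end{lemma}
\begin{proof}
Let $F(t)=2\lambda e^t+(1-\lambda)e^{-\lambda t/(1-\lambda)}$. Then $F(0)=1+\lambda\le e^\lambda$. Using $e^z\ge1+z$ twice, and then $\lambda\le1$,
\[
F(\lambda)\ge2\lambda(1+\lambda)+(1-\lambda)-\lambda^2=1+\lambda+\lambda^2\ge e^\lambda .
\]
So $F(\sigma)=e^\lambda$ for some $\sigma\in[0,\lambda]$, which is the second equality in \eqref{eq:delta}.

We have $w_0^{\lambda-1}=e^\sigma$ and $(1-\lambda)w_0^\lambda=e^\lambda-2\lambda e^\sigma$. The concave function $w^\lambda$ lies below its tangent at $w_0$, so
\[
w^\lambda+(1-w)e^\lambda\le(1-\lambda)w_0^\lambda+\lambda e^\sigma w+(1-w)e^\lambda=(2-w)(e^\lambda-\lambda e^\sigma),
\]
with equality at $w_0$. This gives the first equality in \eqref{eq:delta}, and $A(0)=1-1/e$.

Since $w_0\ge e^{-\lambda/(1-\lambda)}$, near any $\lambda<1$ the supremum may be taken over a fixed compact subset of $(0,1]$. Continuity follows. For $\lambda=1$, the ratio in \eqref{eq:A} is decreasing in $w$ and tends to $1/2$ as $w\to0$.
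\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}

Fix a monotone mechanism that guarantees $(\alpha,\lambda)$ with slack $g$.

The case $\lambda=1$ follows from a replica of the example in \citet{Evren}. Take two categories with $K$ vaccines each and two groups $X,Y$ of $K$ patients each, with orderings $X,\beta,Y,\eta$ and $\beta,X,\eta,Y$. Then $R=2K$ and $B=K$. At most $K-b(\mu)$ members of $Y$ are served, so every matching satisfies
\begin{equation}\label{eq:evren}
|\mu|+b(\mu)\le2K .
\end{equation}
Letting $K\to\infty$ gives $\alpha\le1-\lambda/2$, which equals $A(1)$ when $\lambda=1$.

From now on let $\lambda<1$. Take $\sigma$ from Lemma~\ref{lem:curve} and put $\tau=\sigma/(1-\lambda)$, so that $w_0=e^{-\tau}$ and $(1-\lambda)\tau\le\lambda$. Choose an integer $m\ge2$ and set
\[
\gamma=1-1/m,\qquad h=\lfloor(m-1)\tau\rfloor .
\]
Choose also integers $D>h$ and $K\ge1$. The set of categories below does not depend on $K$, and $O(1)$ denotes a quantity bounded independently of $K$.

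\paragraph{The market.} A \textbf{tree of height $H$} is a complete $m$-ary tree with leaves at depth $H$. Each leaf is a category with reserve $K$. Each node $u$ at depth $d<H$ carries a \textbf{block} $P_u$ of $Km^{H-d-1}$ patients of its own. The size of $P_u$ equals the total reserve below any one child of $u$. The blocks at any one depth have total size $1/m$ times the total reserve of the tree. The \textbf{list} of a leaf consists of the blocks of its ancestors, starting with the root, with each block in a fixed order.

The market $M$ consists of the following trees.
\begin{itemize}
\item The \textbf{main tree} has height $D$ and $n=Km^D$ vaccines. Each of its leaves ranks $\beta$ first, then its list, then $\eta$.
\item For each node $v$ of the main tree with depth $d(v)<h$, there is a \textbf{satellite} tree $T_v$ of height $D-d(v)-1$. It has $n_v=|P_v|$ vaccines. Let $Z_v$ be the union of its blocks. Divide $P_v$ into groups of size $K$, one for each leaf of $T_v$. Each such leaf ranks its group first, then $\beta$, then its list, then $\eta$.
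\end{itemize}
In every ordering, the remaining patients are placed below $\eta$ in a fixed order. Sums over $v$ below range over the nodes that have a satellite. We have
\begin{equation}\label{eq:sums}
\sum_v n_v=\frac{nh}{m},\qquad \sum_v\gamma^{d(v)}n_v=n(1-\gamma^h).
\end{equation}
Write $s_p=s_p(M)$. We derive one constraint on these probabilities from each guarantee.

\begin{lemma}\label{lem:satellite}
For every satellite, $\sum_{p\in Z_v}s_p\le(1-\lambda)n_v+O(1)$.
\end{lemma}
\begin{proof}
Delete all patients outside $P_v\cup Z_v$. The resulting market has $B=n_v$, and each of its beneficiary assignments gives a vaccine of $T_v$ to a member of $P_v$. The patients in $Z_v$ are eligible only for categories of $T_v$. In this market, the expected number of them who are served is therefore at most $n_v-\lambda n_v+g(|\C|)$. By population monotonicity, the same bound holds in $M$.
\end{proof}

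Define $\omega_p=\gamma^d$ for a patient at depth $d$ of the main tree, and $\omega_p=\gamma^{d(v)+d}$ for a patient at depth $d$ of $T_v$.

\begin{lemma}\label{lem:cut}
We have $\sum_p\omega_p(1-s_p)\le(1-\alpha)\,n\,(2-\gamma^h)+O(1)$.
\end{lemma}
\begin{proof}
Let every non-leaf node of every tree mark one of its children, uniformly and independently. Call a node \emph{clear} if neither it nor any of its ancestors is marked. A patient of the main tree is \emph{live} if her node is clear. A patient of $Z_v$ is live if both her node and $v$ are clear. Thus $p$ is live with probability $\omega_p$.

Form a market $\widetilde M$ from $M$ by two changes. For each leaf that is not clear, let $u$ be the parent of the first marked node on the path from the root to that leaf, and move $\eta$ up to just below $P_u$. For each satellite $T_v$ such that $v$ is not clear, reduce all its reserves to one. We make three observations.

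First, $M$ is obtained from $\widetilde M$ by softening and by increasing reserves. Hence $s_p(\widetilde M)\le s_p$ for all $p$.

Second, all live patients can be served together in $\widetilde M$. Assign each live block $P_u$ to the leaves below the marked child of $u$. These leaves accept $P_u$ and have exactly $|P_u|$ vaccines. Different blocks use different leaves, because that child is the first marked node on the path to each of these leaves.

Third, a category whose reserve was not reduced accepts only live patients. So at most $|\C|$ patients who are not live are served in $\widetilde M$.

The resource guarantee in $\widetilde M$ now yields
\[
\sum_{p\text{ live}}s_p+|\C|\ge\alpha\cdot\#\{\text{live patients}\}-g(|\C|).
\]
Taking expectations over the marks gives $\sum_p\omega_p(1-s_p)\le(1-\alpha)\sum_p\omega_p+O(1)$. Finally, $\frac1m\sum_{d\ge0}\gamma^d=1$, so $\sum_p\omega_p\le n+\sum_v\gamma^{d(v)}n_v=n(2-\gamma^h)$.
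\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\lambda<1$]
Set $\theta=e^{-1-\lambda\tau}$ and $\theta_v=\gamma^{d(v)}e^{\lambda-1}$. Since $\gamma\ge e^{-1/(m-1)}$ and $d(v)\le(m-1)\tau$, we have $\theta_v\ge e^{\lambda-1-\tau}\ge\theta$, where the last step uses $(1-\lambda)\tau\le\lambda$. Let $\theta_p=\theta$ for patients of the main tree and $\theta_p=\theta_v$ for $p\in Z_v$.

Multiply the supply constraint $\sum_ps_p\le n+\sum_vn_v$ by $\theta$, multiply each inequality of Lemma~\ref{lem:satellite} by $\theta_v-\theta\ge0$, and add. By \eqref{eq:sums},
\begin{equation}\label{eq:budget}
\sum_p\theta_ps_p\le n\theta\Bigl(1+\frac{\lambda h}{m}\Bigr)+n(1-\gamma^h)(1-\lambda)e^{\lambda-1}+O(1).
\end{equation}
Put $G_H(\xi)=\frac1m\sum_{d=0}^{H-1}\min\{\gamma^d,\xi\}$. Every satellite has height at least $D-h$, so
\begin{equation}\label{eq:min}
\sum_p\min\{\omega_p,\theta_p\}\ge nG_D(\theta)+n(1-\gamma^h)\,G_{D-h}(e^{\lambda-1}).
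\end{equation}
Because $0\le s_p\le1$, we have $\omega_p(1-s_p)\ge\min\{\omega_p,\theta_p\}-\theta_ps_p$. Sum this over $p$ and apply Lemma~\ref{lem:cut}, \eqref{eq:budget} and \eqref{eq:min}. Dividing by $n$ and letting $K\to\infty$ gives
\[
(1-\alpha)(2-\gamma^h)\ge G_D(\theta)-\theta\Bigl(1+\frac{\lambda h}{m}\Bigr)+(1-\gamma^h)\bigl[G_{D-h}(e^{\lambda-1})-(1-\lambda)e^{\lambda-1}\bigr].
\]
Now let $D\to\infty$ and then $m\to\infty$. We have $h/m\to\tau$ and $\gamma^h\to w_0$. For $\xi\in(0,1]$, dominated convergence gives
\[
G_\infty(\xi)=\int_0^\infty\min\{\gamma^{\lfloor mt\rfloor},\xi\}\,dt\ \longrightarrow\ \int_0^\infty\min\{e^{-t},\xi\}\,dt=\xi(1-\ln\xi).
\]
The limit is $\theta(2+\lambda\tau)$ at $\xi=\theta$, and $(2-\lambda)e^{\lambda-1}$ at $\xi=e^{\lambda-1}$. Therefore
\[
(1-\alpha)(2-w_0)\ge\theta+(1-w_0)e^{\lambda-1}=\frac{w_0^\lambda+(1-w_0)e^\lambda}{e}.
\]
By Lemma~\ref{lem:curve}, this says that $\alpha\le A(\lambda)$.

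If $\lambda=0$, then $h=0$ and there are no satellites. No patient is deleted and no reserve is changed, so only threshold monotonicity is used.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:axioms}}\label{proof:axioms}

Unless we refer to a particular step, ``holds'' refers to the end of the algorithm. Shares propose in order of preference, and the contract held by a piece only improves during the run. This gives the usual stability property.

\begin{fact}\label{fact:stable}
Let $z$ be a contract of a share $a$. If $a$ holds no contract, or prefers $z$ to the one it holds, then the piece in $z$ holds a contract that it prefers to $z$.
\end{fact}

\begin{lemma}\label{lem:priority}
Suppose $s_{p'}<1$. Then $x_{pc}=0$ whenever $p'\,\pi_c\,p$, and $\sum_px_{pc}=r_c$ whenever $p'\in\E_c$.
\end{lemma}
\begin{proof}
Some share $a$ of $p'$ holds no contract. Suppose that $p'\,\pi_c\,p$ and that a piece from $c$ holds a contract with a share of $p$. If that contract has positive level, then $p\in\B_c$, hence $p'\in\B_c$, and the piece prefers its last-resort contract with $a$. If it has level $0$, then $p'\in\E_c$, and the piece prefers its ordinary contract with $a$. Both cases contradict Fact~\ref{fact:stable}.

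If $p'\in\E_c$, then $a$ has a contract with every piece from $c$. By Fact~\ref{fact:stable}, none of these pieces is vacant.
\end{proof}

The next lemma treats the three comparative statics together.

\begin{lemma}\label{lem:compare}
Let $M'$ be obtained from $M$ by softening, by increasing reserves, or by deleting patients. Then $s_p(M')\ge s_p(M)$ for every patient $p$ of $M'$. In the case of deletion, the expected number of patients served in $M'$ is at most that in $M$.
\end{lemma}
\begin{proof}
The two markets have the same $L$, and their common contracts are ranked in the same way. Let $\nu(a)$ be the contract held by share $a$ in $M$, if there is one. If $a$ is present in $M'$, then $\nu(a)$ is a contract of $M'$. We claim that no such contract is rejected in the run on $M'$.

Otherwise, consider the first such rejection, in which a piece rejects $\nu(a)$ in favor of a contract $z$ with a share $a'$. This piece exists in $M$. Its contracts that are new in $M'$ are ordinary contracts with newly eligible patients, and it ranks these below all its old contracts. Hence $z$ is a contract of $M$.

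In $M$, the piece holds $\nu(a)$ and prefers $z$. By Fact~\ref{fact:stable}, $\nu(a')$ exists and $a'$ prefers it to $z$. In the run on $M'$, the contract $\nu(a')$ was therefore rejected before $z$ was proposed. This contradicts the choice of the first rejection and proves the claim.

It follows that every share of $M'$ that holds a contract in $M$ holds one in $M'$, which is the first statement. In the case of deletion, the remaining shares have the same contracts in both markets, so the claim also shows that each proposal made in $M'$ is made in $M$. A piece holds a contract exactly when it has received a proposal. This gives the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:axioms}]
Let $\mu$ be drawn with positive probability, and let $\mu(p')=\varnothing$. Then $s_{p'}<1$. If $\mu(p)=c$, then $x_{pc}>0$, so $p\,\pi_c\,p'$ by Lemma~\ref{lem:priority}. If $p'\in\E_c$, the same lemma shows that $c$ is full with probability one. Thus $\mu$ respects priorities and is non-wasteful.

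Lemma~\ref{lem:priority} also shows that each category $c$ has at most one patient with $x_{pc}>0$ and $s_p<1$. Hence at most $|\C|$ patients have $0<s_p<1$.

Monotonicity is the first statement of Lemma~\ref{lem:compare}. If a patient with $s_{p'}=0$ is deleted, no other $s_p$ falls and their sum does not rise. They are therefore all unchanged, so the mechanism is consistent and hence path independent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guarantee}}\label{proof:guarantee}

Fix a market $M$ and let $\lambda=k/N$. We prove the two guarantees separately.

\begin{lemma}\label{lem:ben}
PSDA$(k,N)$ satisfies $\Ex\,b(\mu)\ge\lambda B(M)$.
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Each held contract of positive level contributes $1/N$ to $\Ex\,b(\mu)$, so it suffices to find $kB(M)$ of them.

Let $\ell_c$ be the lowest level held by an early piece from $c$, counting a vacant piece as level $0$. If every $\ell_c$ is positive, then all $kq\ge kB(M)$ early pieces hold contracts of positive level. Otherwise at most $L-1$ of the numbers $\ell_c$ are positive, so some $\ell\in\{1,\dots,L\}$ differs from all of them. Define
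\[
\C^+=\{c:\ell_c>\ell\},\qquad Q=\bigcup_{c\notin\C^+}\B_c .
\]
Every beneficiary assignment uses a category in $\C^+$ or a patient in $Q$. Hence $B(M)\le\sum_{c\in\C^+}r_c+|Q|$.

The early pieces from $\C^+$ hold $k\sum_{c\in\C^+}r_c$ contracts, all of level above $\ell$. Now let $a$ be a protected share of a patient in $Q$. It has a contract of level $\ell$ with an early piece that is vacant or holds a level below $\ell$. By Fact~\ref{fact:stable}, $a$ holds a contract that it prefers to this one, and such a contract has level in $\{1,\dots,\ell\}$. This gives $k|Q|$ further contracts of positive level.
\end{proof}

\begin{lemma}\label{lem:size}
If $k<N$, then PSDA$(k,N)$ satisfies $\Ex\,|\mu|\ge(A(\lambda)-1/N)\,R(M)$.
\end{lemma}
\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:curve}, and put $\delta=1-A(\lambda)$ and $\kappa=e^{\sigma-1}$. For $t\in[0,1]$, define
\[
\rho(t)=\begin{cases}\kappa\,e^{(t-\sigma)/(1-\lambda)}&\text{if }t\le\sigma,\\ e^{t-1}&\text{if }t\ge\sigma,\end{cases}
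\qquad y(t)=\max\{\rho(t),\ \lambda\kappa+(1-\lambda)\rho(t)\}.
\]
The function $\rho$ is continuous and increasing, with $\rho(\sigma)=\kappa$ and $\rho(1)=1$. The maximum defining $y$ is attained by its second term for $t\le\sigma$ and by its first for $t\ge\sigma$. In both ranges $y'=\rho$. By \eqref{eq:delta}, $y(0)=\delta$, so
\begin{equation}\label{eq:int}
\int_0^t\rho=y(t)-\delta\qquad\text{for }t\in[0,1].
\end{equation}
Since $\sigma\le\lambda$, equation \eqref{eq:delta} also gives $\int_0^\lambda\rho=e^{\lambda-1}-\delta=\lambda\kappa$. As $\rho$ is increasing, it follows that
\begin{equation}\label{eq:avg}
\int_0^t\rho\le\kappa t\qquad\text{for }t\in[0,\lambda].
\end{equation}

\emph{Sharing the gains.} Each held contract contributes $1/N$ to $\Ex\,|\mu|$. Give its vaccine the following fraction of this amount: $\rho(j/N)$ if the contract is ordinary with date $j$, $\kappa$ if it is protected, and $1$ if it is a last resort. Give the rest to its patient. Let $U_v\ge0$ and $U_p\ge0$ be the totals received by vaccine $v$ and patient $p$. Then $\Ex\,|\mu|=\sum_vU_v+\sum_pU_p$.

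\emph{The gain of a vaccine.} Let $0\le J\le N$, and suppose that none of $(v,1),\dots,(v,J)$ is vacant. We claim that
\begin{equation}\label{eq:vaccine}
U_v\ge y(J/N)-\delta .
\end{equation}
Let $i$ be the latest date up to $J$ at which $v$ holds a protected contract, with $i=0$ if there is none. Then $i\le k$. If $i\ge1$, the share in that contract prefers its contracts of the same level with the earlier pieces of $v$. By Fact~\ref{fact:stable}, those pieces hold contracts of positive level too. The first $i$ pieces thus give $v$ at least $\kappa i/N$, which is at least $\int_0^{i/N}\rho$ by \eqref{eq:avg}. Each piece with date $j\in\{i+1,\dots,J\}$ holds an ordinary or last-resort contract, and gives at least $\rho(j/N)/N\ge\int_{(j-1)/N}^{j/N}\rho$. Now \eqref{eq:vaccine} follows from \eqref{eq:int}.

\emph{The gain of an eligible pair.} Let $p$ be eligible for the category of $v$. We show that
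\begin{equation}\label{eq:dual}
U_v+U_p\ge1-\delta-1/N .
\end{equation}
Suppose first that some share of $p$ holds a last-resort contract or no contract. Applying Fact~\ref{fact:stable} to its ordinary contracts shows that no piece of $v$ is vacant. Then \eqref{eq:vaccine} gives $U_v\ge y(1)-\delta=1-\delta$.

Otherwise, a fraction $\varphi\le\lambda<1$ of the shares of $p$ hold protected contracts, and the others hold ordinary ones. Let $J$ be the latest date among these ordinary contracts. By Fact~\ref{fact:stable}, no piece of $v$ with date below $J$ is vacant. Using \eqref{eq:vaccine} and $y'\le1$,
\[
U_v\ge y\bigl((J-1)/N\bigr)-\delta\ge y(J/N)-\delta-1/N .
\]
On the other hand,
\[
U_p\ge1-\bigl[\varphi\kappa+(1-\varphi)\rho(J/N)\bigr]\ge1-y(J/N),
\]
because the bracket is affine in $\varphi$ and $y(J/N)$ is the larger of its values at $\varphi=0$ and $\varphi=\lambda$. Adding the two bounds proves \eqref{eq:dual}.

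A matching of size $R(M)$ provides $R(M)$ disjoint eligible patient--vaccine pairs. Summing \eqref{eq:dual} over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
For $k<N$, combine Lemmas~\ref{lem:ben} and~\ref{lem:size}. For $k=N$, Lemma~\ref{lem:ben} gives the beneficiary guarantee. Each matching $\mu$ that is drawn is non-wasteful, so in every pair of a maximum matching, either the patient is served by $\mu$ or the category is filled by $\mu$. There are at most $|\mu|$ pairs of each kind, so $R(M)\le2|\mu|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
Statements 2 and 3 each imply statement 4, which implies statement 1 by Theorem~\ref{thm:upper}. It remains to derive statements 2 and 3 from statement 1.

\emph{The random mechanism.} For $\lambda=1$, use PSDA$(1,1)$. For $\lambda<1$, let $x^N(M)$ be the probabilities produced by PSDA$(\lfloor\lambda N\rfloor,N)$. For each $M$, these lie in the compact set of feasible probabilities described in Section~\ref{model}. Fix one free ultrafilter on $\mathbb N$, and for every market let $x(M)$ be the limit of $x^N(M)$ along it.

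Lemma~\ref{lem:priority} is equivalent to the equations
\[
(1-s_{p'})\,x_{pc}=0\ \text{ for }p'\,\pi_c\,p,\qquad
(1-s_{p'})\Bigl(r_c-\sum_px_{pc}\Bigr)=0\ \text{ for }p'\in\E_c .
\]
Lemma~\ref{lem:compare} consists of weak linear inequalities between two markets. Both lemmas therefore hold for the limit $x$. The proof of Theorem~\ref{thm:axioms} used only these two lemmas, so the limit mechanism has all the properties listed in that theorem. Finally, $\Ex\,|\mu|$ and $\Ex\,b(\mu)$ are linear in $x$. By Theorem~\ref{thm:guarantee} and the continuity of $A$, the limit mechanism guarantees $(A(\lambda),\lambda)$.

\emph{The deterministic mechanism.} Start from the mechanism just constructed. In each market, take a matching with the most beneficiary assignments among those drawn with positive probability, and remove from it every patient with $s_p<1$. The patients who remain served are exactly those with $s_p=1$. The resulting mechanism is therefore monotone.

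If it assigns $p$ to $c$ and leaves $p'$ unserved, then $x_{pc}>0$ and $s_{p'}<1$, so $p\,\pi_c\,p'$. It thus respects priorities. At most $|\C|$ patients have $0<s_p<1$. Hence it serves at least $\sum_ps_p-|\C|\ge A(\lambda)R(M)-|\C|$ patients, and it makes at least $\lambda B(M)-|\C|$ beneficiary assignments.
\end{proof}

\end{document}
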